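# The Optimal Joint Jitter Bound for Perturbed Integer Sampling in Meyer-Type Shift-Invariant Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the shift-invariant spaces that have a generating function with nonnegative Fourier transform supported in $[-\pi-M,\pi+M]$, where $0<M\le\pi$. We determine the supremum $\kappa(M)$ of all $\varepsilon$ such that, in each of these spaces, sampling at points $k+\varepsilon_k$ is stable whenever $\sup_k|\varepsilon_k|\le\varepsilon$. It is the threshold in an $L_1$ extremal problem for functions of bandwidth $2M$, and we compute it in closed form when $\pi/M$ is an integer. In particular, for the class of all Meyer scaling functions, with no monotonicity imposed on their Fourier transforms, the optimal joint bound is
$$\frac{3}{2\pi}\arctan\frac12=0.22137\ldots,$$
which is smaller than Kadec's $1/4$. For every larger $\varepsilon$ we construct a Meyer space in which even uniqueness fails. The number $\kappa(M)$ is also the worst-case stability constant of the Fourier basis on fundamental domains of $2\pi\mathbb Z$ of diameter at most $2\pi+2M$.

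*Keywords:* shift-invariant space, irregular sampling, jitter, Meyer wavelet, Kadec's theorem, Toeplitz matrix, exponential Riesz basis

## 1. Introduction

Let $V\subset L_2(\mathbb R)$ be a space of continuous functions with a Riesz basis $(\varphi(\cdot-k))_{k\in\mathbb Z}$. We call $\varepsilon$ a *jitter bound* for $V$ if the map $f\mapsto(f(k+\varepsilon_k))_k$ is an isomorphism of $V$ onto $l_2$ for all real sequences with $\sup_k|\varepsilon_k|\le\varepsilon$. The supremum of the jitter bounds is $1/4$ for the Shannon space [11]. It is $1/2$ for centered B-splines [3] and, after a suitable shift, for continuous integrable totally positive generators [7].

Ericsson and Grip [9, Section 4.2] looked for bounds that are valid for a whole class of bandlimited generators, with the Meyer scaling functions as the main example. They write the interpolating generator as $\widehat\varphi=\chi_{[-\pi,\pi]}*g$, with $g$ supported in $[-M,M]$, and obtain bounds in terms of $M$, $\|g\|_1$ and the variation of $g$. Their estimate (22) requires $\varepsilon<1/((\pi+M)\|g\|_1)$. Since $\|g\|_1$ is unbounded on the Meyer class, it gives no positive bound for that class as a whole. The maximum gap theorem for Meyer spaces in [5] requires a sampling density above one, so it does not cover perturbed integers.

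The closest sharp results concern $\widehat\varphi=\chi_K$, where $K$ is a fundamental domain of $2\pi\mathbb Z$ of diameter $2\pi L$. Kadec's proof then shows that every $\varepsilon<1/(4L)$ is a jitter bound (see [6] and [1, Theorem 5]). For sets containing an interval at each end, Abakumov, Belov and Mironov [1] proved that this is optimal if and only if $2L$ is an integer. The case of integer $L$ and finite unions of intervals is also treated by Alemany and Asipchuk [4]. For other $L$, the theorem in [1] gives a strict inequality but no value. The Meyer bandwidth corresponds to $L=4/3$.

In this paper we find the optimal joint bound for all generators with $\widehat\varphi\ge0$ supported in $[-\pi-M,\pi+M]$, for every $0<M\le\pi$. Section 2 introduces an $L_1$ extremal problem and its threshold $\kappa(M)$. In Section 3.1 we show that sampling is always stable below this threshold, and we construct smooth counterexamples above it. In Section 3.2 we evaluate $\kappa(\pi/N)$ for all positive integers $N$. Section 4 applies the results to Meyer spaces, to the generators of [9], and to exponential bases.

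### Notation

We use $\widehat f(\xi)=\int f(x)e^{-i\xi x}\,dx$, and $PW_a$ is the space of $f\in L_2(\mathbb R)$ with $\operatorname{supp}\widehat f\subseteq[-a,a]$. The symbol $\|\cdot\|$ stands for Hilbert space norms and the associated operator norms. The letter $P$ always denotes a positive integer, and $\mathcal T_{P,n}$ is the space of real-valued trigonometric polynomials $\sum_{|j|\le n}a_je^{2\pi ijx/P}$. Algebraic polynomials are identified with their coefficient vectors.

## 2. Preliminaries

For $0<M\le\pi$, let $\mathcal G_M$ be the set of $\varphi\in PW_{\pi+M}$ such that $\widehat\varphi\ge0$ and the integer shifts of $\varphi$ form a Riesz basis for their closed span $V$. This span consists of the functions with $\widehat f=c\,\widehat\varphi$, where $c$ is $2\pi$-periodic and locally square integrable.

Almost everywhere, the sum $\sum_k\widehat\varphi(\xi+2\pi k)$ has at most two nonzero terms. Hence it is bounded above and away from zero, as the corresponding sum of squares is. Dividing by it leaves $V$ unchanged and gives a generator with
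$$\sum_k\widehat\varphi(\xi+2\pi k)=1\quad\text{a.e.}\tag{1}$$
Under (1) the numbers $f(k)$ are the Fourier coefficients of $c$, so integer sampling is an isomorphism of $V$ onto $l_2$.

We use three classical facts.

* *Kadec's theorem* [11, 15]. If $\sup|\varepsilon_k|\le\varepsilon<1/4$, then sampling at $k+\varepsilon_k$ is an isomorphism of $PW_\pi$ onto $l_2$. The norm of its inverse is bounded in terms of $\varepsilon$ alone.
* *The Plancherel–Pólya inequality* [15]. There is an absolute constant $C$ such that
$$\sum_k\sup_{|t|\le1/2}|f(k+t)|^2\le C\|f\|^2,\qquad f\in PW_{2\pi}.\tag{2}$$
* *The Carathéodory–Toeplitz theorem* [2, Chapter 5]. Let $Y$ be the lower triangular Toeplitz matrix with first column $(y_0,\dots,y_n)$. If $Y+Y^*\ge0$, then some analytic function on the unit disc with nonnegative real part has Taylor series beginning with $y_0+\dots+y_nz^n$.

### 2.1. An extremal problem

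For $0<\sigma\le2\pi$, call $h$ *admissible* if it is a nonzero real function in $L_1(\mathbb R)$ with $\operatorname{supp}\widehat h\subseteq[-\sigma,\sigma]$. For $0\le\varepsilon\le1/2$ put
$$\Lambda(\sigma,\varepsilon)=\sup_{h\text{ admissible}}\ \frac1{\|h\|_1}\sum_{k\in\mathbb Z}\left|\int_{k-\varepsilon}^{k+\varepsilon}h\right|.\tag{3}$$
This is a variant of the $L_1$ concentration problem of Donoho and Logan [8]. Its periodic version is
$$\Lambda_{P,n}(\varepsilon)=\max_{0\ne h\in\mathcal T_{P,n}}\frac{D_\varepsilon(h)}{\int_0^P|h|},\qquad D_\varepsilon(h)=\sum_{k=0}^{P-1}\left|\int_{k-\varepsilon}^{k+\varepsilon}h\right|.$$
The $1$-periodization of an admissible function is constant. Taking $h\ge0$ in (3) therefore gives
$$2\varepsilon\le\Lambda(\sigma,\varepsilon)\le1.\tag{4}$$
Let $n_P$ be the largest integer strictly smaller than $\sigma P/(2\pi)$. Note that $n_P<P$.

**Lemma 1.** *If $2\pi n/P\le\sigma$, then $\Lambda_{P,n}(\varepsilon)\le\Lambda(\sigma,\varepsilon)$. Moreover, $\Lambda_{P,n_P}(\varepsilon)\to\Lambda(\sigma,\varepsilon)$ as $P\to\infty$.*

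*Proof.* Suppose first that $0\ne h\in\mathcal T_{P,n}$ has a real zero $\lambda$. For a positive multiple $R$ of $P$, set
$$e_R(x)=\frac1{x-\lambda}-\frac1{x-\lambda-R}.$$
The function $he_R$ is entire of type at most $\sigma$, is $O(x^{-2})$ on $\mathbb R$, and is bounded there by $2\|h'\|_\infty$. In particular, it is admissible.

Divide $\mathbb R$ into the cells $[lP-\frac12,(l+1)P-\frac12]$, and set aside the boundedly many cells within distance $1$ of $\lambda$ or $\lambda+R$. The variations of $e_R$ on the remaining cells have sum at most $4$. Replacing $e_R$ by $e_R(lP)$ on each of them gives
$$\|he_R\|_1=W_R\int_0^P|h|+O(1),\qquad \sum_k\left|\int_{k-\varepsilon}^{k+\varepsilon}he_R\right|=W_RD_\varepsilon(h)+O(1),$$
where $W_R=\sum|e_R(lP)|$, summed over those cells. Since $W_R\to\infty$ as $R\to\infty$, we get
$$D_\varepsilon(h)\le\Lambda(\sigma,\varepsilon)\int_0^P|h|.$$
By (4), this inequality also holds for constants. Both sides are additive on nonnegative functions, so it holds for every positive $h=(h-\min h)+\min h$, and then for negative $h$. This proves the first statement.

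If $h$ is admissible, then $h_P=\sum_lh(\cdot+lP)$ has Fourier coefficients $\widehat h(2\pi j/P)/P$. Since $\widehat h(\pm\sigma)=0$, it belongs to $\mathcal T_{P,n_P}$. Also $\int_0^P|h_P|\le\|h\|_1$ and $\int_{-P/2}^{P/2}|h_P-h|\to0$. Hence $\liminf_P\Lambda_{P,n_P}(\varepsilon)\ge\Lambda(\sigma,\varepsilon)$. □

Our upper estimates come from a formula with alternating coefficients, in the spirit of M. Riesz's interpolation formula.

**Lemma 2.** *Let $n\ge1$, $\nu=2\pi n/P$, $0<\varepsilon<\alpha$, $\beta>0$ and $\alpha+\beta\le\pi/\nu$. Let $I_j$ be the interval with center $j\pi/\nu$ and with half-length $\alpha$ for even $j$ and $\beta$ for odd $j$. There are $c_j>0$ such that*
$$\int_{-\varepsilon}^{\varepsilon}h=\sum_{j=0}^{2n-1}(-1)^jc_j\int_{I_j}h,\qquad h\in\mathcal T_{P,n}.\tag{5a}$$
*The sums $A=\sum_{j\ \mathrm{even}}c_j$ and $B=\sum_{j\ \mathrm{odd}}c_j$ satisfy*
$$A\alpha-B\beta=\varepsilon,\qquad A\sin\nu\alpha+B\sin\nu\beta=\sin\nu\varepsilon.\tag{5b}$$

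*Proof.* The intervals $J_j=I_j\cap[0,P/2]$, $0\le j\le n$, have disjoint interiors. The even elements of $\mathcal T_{P,n}$ are the polynomials of degree at most $n$ in $\cos(2\pi x/P)$. A nonzero one has at most $n$ zeros in $(0,P/2)$, counted with multiplicity, so it cannot have integral zero over every $J_j$. There is therefore a basis $u_0,\dots,u_n$ of the even elements with $\int_{J_l}u_j=\delta_{jl}$.

The function $u_j$ has one simple zero inside each $J_l$ with $l\ne j$, and no other zeros in $(0,P/2)$. It is positive inside $J_j$. For $j\ge1$ it follows that $(-1)^ju_j$ is first positive and then negative on $(0,\alpha)$, where its integral is zero. Thus
$$c_j:=(-1)^j\int_0^\varepsilon u_j>0,\qquad 0\le j\le n,$$
the case $j=0$ being immediate. Put $c_{2n-j}=c_j$ for $0<j<n$. Then (5a) holds for even $h$, and both sides vanish for odd $h$. The choices $h=1$ and $h=\cos\nu x$ give (5b). □

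**Lemma 3.** *If $0<\varepsilon<\alpha\le\min(\frac12,\frac\pi{2\sigma})$, then*
$$\Lambda(\sigma,\varepsilon)\le\frac{\sin\sigma\varepsilon}{\sin\sigma\alpha}\,\Lambda(\sigma,\alpha).\tag{6}$$
*The function $\Lambda(\sigma,\cdot)$ is continuous, and it is strictly increasing on $[0,1/4]$.*

*Proof.* Use Lemma 2 with $\beta=\alpha$ and $n=n_P$. For $h\in\mathcal T_{P,n}$, the polynomial $h_1=\sum_j(-1)^jc_jh(\cdot+j\pi/\nu)$ satisfies
$$D_\varepsilon(h)=D_\alpha(h_1),\qquad \int_0^P|h_1|\le\frac{\sin\nu\varepsilon}{\sin\nu\alpha}\int_0^P|h|.$$
Letting $P\to\infty$ and using Lemma 1 gives (6). Strict monotonicity follows, because $\pi/(2\sigma)\ge1/4$.

For admissible $h$, Bernstein's inequality gives $\sum_k|h(k+t)|\le\|h\|_1+\|h'\|_1\le(1+\sigma)\|h\|_1$. Hence $\Lambda(\sigma,\cdot)$ is Lipschitz. □

By (4) and Lemma 3, there is a unique number $\kappa(M)\in(0,1/4]$ with
$$\Lambda(2M,\kappa(M))=\tfrac12.\tag{7}$$
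We have $\Lambda(2M,\varepsilon)<1/2$ for $\varepsilon<\kappa(M)$, and $\Lambda(2M,\varepsilon)>1/2$ for $\kappa(M)<\varepsilon\le1/2$. The function $\kappa$ is nonincreasing.

### 2.2. Periodic sampling points

Let $x_k=k+\varepsilon_k$, where $(\varepsilon_k)$ has period $P$ and $|\varepsilon_k|<1/2$. To these points we attach the functional
$$\ell(h)=\sum_{k=0}^{P-1}\int_k^{x_k}h.$$
If $h\in\mathcal T_{P,n}$ and $n<P$, then $\sum_{k=0}^{P-1}h(k+t)$ does not depend on $t$. Consequently, for such $h$,
$$\ell(h)=\frac12\sum_{k=0}^{P-1}s_k\int_{k-\varepsilon}^{k+\varepsilon}h\qquad\text{when }\varepsilon_k=s_k\varepsilon,\quad s_k=\pm1.\tag{8}$$
Below the threshold, these extreme perturbations control all others.

**Lemma 4.** *Suppose that $\gamma:=\Lambda(\sigma,\varepsilon)/2<1/4$, that $2\pi n/P<\sigma$ and that $|\varepsilon_k|\le\varepsilon$. Then $|\ell(h)|\le\gamma\int_0^P|h|$ for all $h\in\mathcal T_{P,n}$.*

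*Proof.* By (4), $\varepsilon<1/4$. Let $\Gamma(t)$ be the maximum of $\ell(h)$ over all $P$-periodic sequences with $|\varepsilon_k|\le t$ and all $h\in\mathcal T_{P,n}$ with $\int_0^P|h|=1$. This function is continuous and $\Gamma(0)=0$. If the lemma fails, there is $t\in(0,\varepsilon]$ with $\gamma<\Gamma(t)<1/2$. Take a maximizing sequence and a maximizing $h$ for this $t$.

Suppose that $|\varepsilon_k|<t$ for some $k$. Then $h$ has a zero at $\lambda=x_k$, of order $m$ say. The function
$$u(x)=\pm h(x)\cot^m\frac{\pi(x-\lambda)}P$$
belongs to $\mathcal T_{P,n}$, and we choose the sign so that $u(\lambda)>0$. For small $\delta>0$, the set where $\delta|u|>|h|$ is, modulo $P$, an interval $(a,b)\subset(k-t,k+t)$ that contains $\lambda$ and on which $u>0$. With $\Delta=\int_a^b(\delta u-|h|)>0$ we have
$$\int_0^P|h+\delta u|+\int_0^P|h-\delta u|=2+2\Delta.$$
Evaluate $\ell$ at $h+\delta u$ with $x_k$ moved to $b$, and at $h-\delta u$ with $x_k$ moved to $a$. The sum of the two values is
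$$2\Gamma(t)+\int_\lambda^b(\delta u+h)+\int_a^\lambda(\delta u-h)\ge2\Gamma(t)+\Delta.$$
It is also at most $\Gamma(t)(2+2\Delta)$. This contradicts $\Gamma(t)<1/2$.

Hence $|\varepsilon_k|=t$ for all $k$. Now (8) and Lemmas 1 and 3 give $\Gamma(t)\le\Lambda(\sigma,t)/2\le\gamma$, again a contradiction. □

Next put $\zeta_k=e^{2\pi ix_k/P}$ and
$$G(z)=\prod_{k=0}^{P-1}e^{i\pi\varepsilon_k/P}\,(1-z/\zeta_k)=\sum_{j=0}^PG_jz^j.$$
A direct computation gives
$$e^{-i\pi x}G(e^{2\pi ix/P})=i(-2)^P\prod_{k=0}^{P-1}\sin\frac{\pi(x-x_k)}P.\tag{9}$$
The right-hand side is purely imaginary, so $G_{P-j}=-\overline{G_j}$.

For $|z|<1$ let $\mathcal K_z(t)=(e^{2\pi it/P}+z)/(e^{2\pi it/P}-z)$. The $t$-derivative of $i\pi t/P+\log(1-ze^{-2\pi it/P})$ is $i\pi\mathcal K_z(t)/P$. Hence
$$G(z)=(1-z^P)e^{i\pi H(z)},\qquad H(z)=\frac1P\,\ell(\mathcal K_z).\tag{10}$$
For real $\theta\in L_\infty([0,P])$ write $H_\theta(z)=\frac1P\int_0^P\theta\,\mathcal K_z$. Its real part is the Poisson integral of $\theta$. Expanding $\mathcal K_z$ in powers of $z$ shows that
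$$H-H_\theta=O(z^{n+1})\iff \ell(h)=\int_0^P\theta h\ \text{ for all }h\in\mathcal T_{P,n}.\tag{11}$$

Fix $0\le n<P$. For $U$ analytic at $0$, let $T[U]$ be the lower triangular Toeplitz matrix of size $n+1$ formed from its Taylor coefficients. The map $U\mapsto T[U]$ is multiplicative, and by (10),
$$T:=T[G]=T[e^{i\pi H}].$$
For a polynomial $F$ of degree at most $P+n$, put $F^-=(F_0,\dots,F_n)$ and $F^+=(F_P,\dots,F_{P+n})$. Such a polynomial vanishes at all $\zeta_k$ exactly when $F=Gp$ with $\deg p\le n$. In that case the symmetry of the coefficients of $G$ gives
$$F^-=Tp,\qquad F^+=-T^*p.\tag{12}$$

**Remark 1.** Deriving Kadec's theorem from a bound on the argument of a generating function goes back to [10], and the periodic setting is studied in [13]. The exponential in (10) is the classical transform used in Markov's moment problem [12]. A reduction to extreme perturbations, for a different quantity and with a different proof, appears in [1, Proposition 1].

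## 3. Main results

### 3.1. The optimal joint bound

We state the results first and give the proofs afterwards.

**Theorem 1.** *Let $0<M\le\pi$, and define $\kappa(M)$ by (3) and (7).*

*i. Every $\varepsilon<\kappa(M)$ is a jitter bound for every space generated by a function in $\mathcal G_M$.*

*ii. For every $\varepsilon>\kappa(M)$ there are $\varphi\in\mathcal G_M$, numbers $|\varepsilon_k|\le\varepsilon$ and a nonzero Schwartz function $f\in V$ such that $f(k+\varepsilon_k)=0$ for all $k$. The generator can be chosen with orthonormal integer shifts and with $\widehat\varphi\colon\mathbb R\to[0,1]$ even, infinitely differentiable and equal to $1$ on $[-\pi+M,\pi-M]$.*

We make no claim for $\varepsilon=\kappa(M)$ itself. Part i is the case $\rho=1$ of the next theorem, in which $\widehat\varphi$ may be complex-valued.

**Theorem 2.** *Let $0<M\le\pi$ and $\rho\ge1$. Suppose that $\widehat\varphi$ is bounded, is supported in $[-\pi-M,\pi+M]$, and satisfies (1) and*
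$$|\widehat\varphi(\xi+\pi)-\widehat\varphi(\xi-\pi)|\le\rho\qquad\text{for a.e. }|\xi|<M.$$
*If $0<\varepsilon<1/2$ and $\Lambda(2M,\varepsilon)<\frac2\pi\arctan\frac1\rho$, then $\varepsilon$ is a jitter bound for $V$.*

The shifts of such a $\varphi$ do form a Riesz basis, since $\frac12\le\sum_k|\widehat\varphi(\xi+2\pi k)|^2\le\frac12(1+\rho^2)$ a.e.

Both proofs compare the two frequency bands around $\pm\pi$ that integer sampling superimposes. If $\widehat\varphi\ge0$, these two parts of any $f\in V$ are in phase. Below the threshold, vanishing at the sampling points forces them to be negatively correlated. Above it, we can switch slowly between a perturbation and its negative in such a way that the two parts occupy disjoint sets of frequencies.

*Proof of Theorem 2.* Put $\gamma=\Lambda(2M,\varepsilon)/2$ and $r=\tan\pi\gamma$. Then $\varepsilon\le\gamma<1/4$ and $r\rho<1$. Let $|\varepsilon_k|\le\varepsilon$. In Steps 1–3 we assume that $(\varepsilon_k)$ has a period $P>\pi/M$.

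*Step 1: polynomials.* Let $0\le2\pi n/P<2M$, and let $F=Gp$ with $\deg p\le n$. By Lemma 4 and the Hahn–Banach theorem, $\ell$ is represented on $\mathcal T_{P,n}$ by a real $\theta$ with $|\theta|\le\gamma$. Set $U=e^{i\pi H_\theta}$. Then $T=T[U]$ by (11), and
$$\operatorname{Re}U^2\ge\cos(2\pi\gamma)\,|U|^2\qquad\text{in the unit disc.}$$

For $0<s<1$ let $U_s(z)=U(sz)$. The matrix $T[U_s]$ is the compression of multiplication by $U_s$ on the unit circle to the polynomials of degree at most $n$. Hence $\langle T[U_s]^2p,p\rangle=\langle T[U_s^2]p,p\rangle$ is the mean of $U_s^2|p|^2$ over the circle. Likewise, both $\|T[U_s]p\|^2$ and $\|T[U_s]^*p\|^2$ are at most the mean of $|U_sp|^2$. Letting $s\to1$ and using (12), we obtain
$$-2\operatorname{Re}\langle F^-,F^+\rangle=2\operatorname{Re}\langle T^2p,p\rangle\ge\cos(2\pi\gamma)\left(\|F^-\|^2+\|F^+\|^2\right).$$
Since $r^2=(1-\cos2\pi\gamma)/(1+\cos2\pi\gamma)$, this gives
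$$\|F^++F^-\|\le r\,\|F^+-F^-\|.\tag{13}$$

*Step 2: bandlimited functions.* For $f\in PW_{\pi+M}$, define $f^\pm\in L_2([-M,M])$ by $f^\pm(\xi)=\widehat f(\xi\pm\pi)$. We claim that
$$\|f^++f^-\|\le r\,\|f^+-f^-\|\qquad\text{if }f(x_k)=0\text{ for all }k.\tag{14}$$

For $\xi\in J=(-\pi-M,-\pi-M+2\pi/P)$, let $n(\xi)$ be the largest integer with $\xi+2\pi n(\xi)/P<-\pi+M$. Then $0\le2\pi n(\xi)/P<2M$. For almost every $\xi\in J$,
$$F_\xi(z)=\sum_j\widehat f(\xi+2\pi j/P)\,z^j$$
is a polynomial of degree at most $P+n(\xi)$. Fourier inversion gives
$$f(x_k+lP)=\frac1{2\pi}\int_JF_\xi(\zeta_k)\,e^{i\xi x_k}e^{i\xi lP}\,d\xi,\qquad l\in\mathbb Z.$$
If all samples vanish, then $F_\xi(\zeta_k)=0$ for all $k$ and almost all $\xi$. Squaring (13) for $F_\xi$ and integrating over $J$ gives (14).

*Step 3: the sampling inequality.* Let $f\in V$ and $d=\|(f(x_k))_k\|$. The constants $C$ below depend only on $M$, $\varepsilon$ and $\rho$.

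Write $\widehat f=c\,\widehat\varphi$. By (1), $f^++f^-=c(\cdot+\pi)$ on $(-M,M)$, so $|f^+-f^-|\le\rho\,|f^++f^-|$. Kadec's theorem provides $f_1\in PW_\pi$ with the same samples as $f$ and with $\|f_1\|\le Cd$. Applying (14) to $f-f_1$ gives
$$\|f^++f^-\|\le r\|f^+-f^-\|+Cd\le r\rho\,\|f^++f^-\|+Cd.$$
Since $r\rho<1$, it follows that $\|f^\pm\|\le Cd$.

Let $f_2$ be the orthogonal projection of $f$ onto $PW_\pi$. The last estimate shows that $\|f-f_2\|\le Cd$. By (2), the samples of $f_2$ then have norm at most $Cd$, and Kadec's theorem gives $\|f_2\|\le Cd$. Thus
$$\|f\|\le C\,\|(f(x_k))_k\|,\qquad f\in V.\tag{15}$$

*Step 4: arbitrary perturbations.* Every sequence with $|\varepsilon_k|\le\varepsilon$ is a pointwise limit of periodic ones with the same bound. The constant in (15) does not depend on the period, so (15) passes to the limit by (2) and dominated convergence.

The operators $\Phi_tf=(f(k+t\varepsilon_k))_k$, $0\le t\le1$, are therefore uniformly bounded below on $V$. They are Lipschitz in $t$ in operator norm, by (2) applied to $f'$. Since $\Phi_0$ is invertible, finitely many applications of the Neumann series show that $\Phi_1$ is invertible. □

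*Proof of Theorem 1.* After the normalization (1) we have $0\le\widehat\varphi\le1$, so part i follows from Theorem 2 with $\rho=1$. For part ii we may assume that $\varepsilon<1/2$. Put $\sigma=2M$, so that $\Lambda(\sigma,\varepsilon)>1/2$.

*Step 1: a symmetric periodic perturbation.* Choose an admissible $h$ for which the numbers $w_k=\int_{k-\varepsilon}^{k+\varepsilon}h$ satisfy $\sum|w_k|>\|h\|_1/2$. After an integer translation of $h$, there is a positive integer $Q$ with
$$\sum_{0\le k<Q}|w_k|-\sum_{k\notin[0,Q)}|w_k|>\tfrac12\|h\|_1.$$
For $0\le k<Q$ choose $s_k=\pm1$ with $s_kw_k=|w_k|$. Put $s_{-1-k}=-s_k$ and extend the signs with period $P=2Q$.

Let $n=n_P$, and let $\ell$, $G$, $H$ and $T$ belong to the points $k+s_k\varepsilon$. By (8), the periodization $h_P\in\mathcal T_{P,n}$ satisfies
$$\ell(h_P)=\frac12\sum_{k\in\mathbb Z}s_kw_k>\frac14\int_0^P|h_P|.\tag{16}$$
The signs sum to zero over a period, so $H(0)=0$ and $G(0)=1$.

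Let $\widetilde G$ belong to the opposite points $k-s_k\varepsilon$. By (8), their functional equals $-\ell$ on $\mathcal T_{P,n}$. Hence (10) gives $T[\widetilde G]=T^{-1}$. Define the commuting lower triangular Toeplitz matrices
$$T_e=\tfrac12(T+T^{-1}),\qquad T_o=\tfrac12(T-T^{-1}),\qquad S=T_e^{-1}T_o.$$
Here $T_e$ has unit diagonal and $S$ is nilpotent.

*Step 2: a negative determinant.* We claim that $\|S\|>1$. Otherwise the identity
$$T_e^*(I-S^*S)T_e=\tfrac12\,(T^*)^{-1}\left(T^2+(T^*)^2\right)T^{-1}$$
would give $T^2+(T^*)^2\ge0$. By the Carathéodory–Toeplitz theorem, $T^2=T[R]$ for an analytic $R$ on the disc with $R(0)=1$ and $\operatorname{Re}R>0$.

The function $(2\pi i)^{-1}\log R$ vanishes at $0$ and has real part in $(-\frac14,\frac14)$. It is therefore of the form $H_\theta$ with $|\theta|\le1/4$. Since $T[R]=T[e^{2\pi iH}]$ and $H(0)=0$, we have $H_\theta-H=O(z^{n+1})$. By (11), this contradicts (16), and the claim follows.

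Now decrease $n$ to the smallest value for which $\|S\|>1$. This replaces each matrix by a leading block, and still $1\le n<MP/\pi$. On the vectors with first coordinate zero, $S$ acts as the block of size one less, which is a contraction. So exactly one singular value of $S$ exceeds $1$, and for some $t\in(0,1)$,
$$\det(I-t^2S^*S)<0.\tag{17}$$

*Step 3: a switching function.* For a measurable $2\pi$-periodic $\tau\colon\mathbb R\to[-1,1]$, set
$$E(\tau)=\frac1{2\pi}\int_0^{2\pi}(I+\tau(y)S^*)(I+\tau(y)S)^{-1}\,dy.$$
The integrand is a polynomial in $\tau(y)$, because $S$ is nilpotent.

The points $k+s_k\varepsilon$ are symmetric about $-1/2$, so $G(e^{-i\pi/P}z)$ has real coefficients. Conjugation by the unitary matrix $\operatorname{diag}(e^{-i\pi j/P})_{j=0}^n$ thus makes $T$, $S$ and $S^*$ real. Consequently $\det E(\tau)$ is real.

We have $E(0)=I$, whereas for $\tau_0(y)=t\operatorname{sign}(\sin y)$,
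$$E(\tau_0)=(I-t^2S^*S)(I-t^2S^2)^{-1}.$$
This matrix has negative determinant by (17). The Fejér means of $\tau_0$ are bounded by $t$ and converge to it almost everywhere, so one of them, $\tau_1$, also has $\det E(\tau_1)<0$. Apply the intermediate value theorem to $s\mapsto\det E(s\tau_1)$ on $[0,1]$. We obtain a trigonometric polynomial $\tau$ with values in $[-1,1]$ and a vector $b\ne0$ such that
$$E(\tau)b=0.$$

*Step 4: an exponential sum with a zero near each integer.* Define
$$p_y=(I+\tau(y)S)^{-1}b,\qquad F_y=\left(\frac{1+\tau(y)}2\,G+\frac{1-\tau(y)}2\,\widetilde G\right)p_y.$$
Then $F_y(z)=\sum_{j=0}^{P+n}\sum_{|l|\le l_0}a_{jl}e^{ily}z^j$ for some $l_0$. Applying (12) to $G$ and to $\widetilde G$ gives
$$F_y^-=T_eb\ne0,\qquad F_y^+=-T_e^*(I+\tau(y)S^*)p_y.$$
The first vector is independent of $y$, and the second has mean zero in $y$. Hence
$$a_{jl}\,a_{j+P,l}=0\qquad\text{for }0\le j\le n\text{ and all }l.\tag{18}$$

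Choose $\delta>0$ with $(2l_0+1)\delta<\min(2\pi/P,\;M-\pi n/P)$, and put
$$f_0(x)=e^{i(\delta/4-\pi-\pi n/P)x}\,F_{\delta x}(e^{2\pi ix/P})=\sum_{j,l}a_{jl}e^{i\lambda_{jl}x},$$
where
$$\lambda_{jl}=(l+\tfrac14)\delta+\frac{\pi(2j-P-n)}P.$$
The numbers $\lambda_{jl}$ are distinct, so $f_0\ne0$. They lie in $(-\pi-M,\pi+M)$, and no sum of two of them belongs to $2\pi\mathbb Z$. Also, $\lambda_{j'l'}-\lambda_{jl}=2\pi$ only if $l'=l$ and $j'=j+P$. By (18), the set $\Omega=\{\lambda_{jl}:a_{jl}\ne0\}$ therefore satisfies
$$|\lambda|<\pi+M,\qquad|\lambda|+|\lambda'|\ne2\pi\qquad\text{for all }\lambda,\lambda'\in\Omega.\tag{19}$$

Consider the real product in (9) for the points $k+vs_k\varepsilon$, where $-1\le v\le1$. For $|v|<1$ it does not vanish at any of the points $k\pm\varepsilon$. For $v=0$ it is a nonzero multiple of $\sin\pi x$, which has opposite signs at $k-\varepsilon$ and $k+\varepsilon$. Hence, at each of these points, the products for $v=\pm1$ are either zero or have the same sign as the product for $v=0$.

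It follows that their convex combination with the continuous weights $(1\pm\tau(\delta x))/2$ has a zero in every interval $[k-\varepsilon,k+\varepsilon]$. By (9), this combination is a factor of $f_0$. So there are $|\varepsilon_k|\le\varepsilon$ with $f_0(k+\varepsilon_k)=0$ for all $k$.

*Step 5: the generator.* By (19), the closed set
$$Z=(-\infty,-M]\cup\{|\lambda|-\pi:\lambda\in\Omega\}$$
is disjoint from $-Z$. Choose an odd $C^\infty$ function $\vartheta\colon\mathbb R\to[-1,1]$ that equals $-1$ in a neighborhood of $Z$, and define
$$\widehat\varphi(\xi)=\cos\left(\frac\pi4\bigl(1+\vartheta(|\xi|-\pi)\bigr)\right).\tag{20}$$
This function is even and smooth, takes values in $[0,1]$ and is supported in $(-\pi-M,\pi+M)$. It equals $1$ on $[-\pi+M,\pi-M]$ and near $\Omega$. Since $\vartheta$ is odd, $\sum_k\widehat\varphi(\xi+2\pi k)^2=1$, so the shifts of $\varphi$ are orthonormal.

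The same identity shows that $\widehat\varphi$ vanishes on all nonzero $2\pi\mathbb Z$-translates of the set $\{\widehat\varphi=1\}$. Thus $V$ contains every $f\in L_2(\mathbb R)$ whose Fourier transform is supported in that set: take $c$ to be the periodization of $\widehat f$. Finally, let $\psi\ne0$ have a smooth Fourier transform supported close enough to $0$. Then $f=f_0\psi$ is the required Schwartz function. □

### 3.2. Computing the bound

When $\pi/M$ is an integer, the equation (7) can be solved explicitly. The answer depends on the parity of that integer.

**Theorem 3.** *For positive integers $N$,*
$$\kappa\left(\frac\pi N\right)=\begin{cases}\dfrac N{2\pi}\arcsin\left(\dfrac12\sin\dfrac\pi N\right),&N\text{ even},\\[2ex]\dfrac N{2\pi}\arctan\left(\sin\dfrac\pi{2N}\right),&N\text{ odd}.\end{cases}\tag{21a}$$
*For $0<M\le\pi/2$,*
$$\kappa(M)\ge\frac1{2M}\arcsin\left(\frac{\sin M}2\right).\tag{21b}$$
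*Moreover, $\kappa(M)<1/4$ for all $0<M\le\pi$, and $\kappa(M)=\frac14-\frac{M^2}{32}+O(M^3)$ as $M\to0$.*

*Proof.* Put $\sigma=2M$. If $M\le\pi/2$, then (4) and (6) with $\alpha=1/2$ give
$$\Lambda(2M,\varepsilon)\le\frac{\sin2M\varepsilon}{\sin M},\qquad0<\varepsilon<\tfrac12.\tag{22}$$
This proves (21b). From now on let $\sigma=2\pi/N$.

*Even $N$.* For $h(x)=\sin\sigma(x+\frac12)\in\mathcal T_{N,1}$ we have $\int_0^N|h|=4/\sigma$ and
$$D_\varepsilon(h)=\frac{2\sin\sigma\varepsilon}\sigma\sum_{k=0}^{N-1}\left|\sin\sigma(k+\tfrac12)\right|=\frac{4\sin\sigma\varepsilon}{\sigma\sin(\sigma/2)}.$$
By Lemma 1, equality holds in (22). This gives the first formula in (21a).

*Odd $N$.* Let $\varepsilon=\sigma^{-1}\arctan(\sin(\sigma/4))$, so that $0<\varepsilon<1/4$. We show that $\Lambda(\sigma,\varepsilon)=1/2$.

For the upper estimate, apply Lemma 2 with $P=nN$, $\nu=\sigma$ and
$$\alpha=\tfrac14+\varepsilon,\qquad\beta=\tfrac14-\varepsilon.$$
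The system (5b) has a unique solution, because $\alpha\sin\sigma\beta+\beta\sin\sigma\alpha>0$. That solution is $A=B=1/2$, since $\sin(\sigma/4)\cos\sigma\varepsilon=\sin\sigma\varepsilon$.

As $N$ is odd, the center $jN/2$ of $I_j$ lies in $\mathbb Z$ for even $j$ and in $\mathbb Z+\frac12$ for odd $j$. As $\alpha+\beta=1/2$, the sets $\mathbb Z+[-\alpha,\alpha]$ and $\mathbb Z+\frac12+[-\beta,\beta]$ partition $\mathbb R$ up to endpoints. Apply (5a) to $h(\cdot+k)$, take absolute values and sum over a period. The result is
$$D_\varepsilon(h)\le\frac12\int_0^P|h|,\qquad h\in\mathcal T_{P,n}.$$
Letting $n\to\infty$ and using Lemma 1 gives $\Lambda(\sigma,\varepsilon)\le1/2$.

For the lower estimate, put $x_*=(N+1)/4$ and
$$h(x)=\cos\sigma(x-x_*)-\sin\sigma\varepsilon\in\mathcal T_{N,1}.$$
Modulo $N$, this function is positive exactly when $|x-x_*|<N/4-\varepsilon$. Hence
$$\int_0^N|h|=\frac{4\cos\sigma\varepsilon}\sigma+4\varepsilon\sin\sigma\varepsilon.$$
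Let $s_k=1$ for $1\le k\le(N-1)/2$, and $s_k=-1$ for the other $k\in\{0,\dots,N-1\}$. Then $\sum s_k=-1$ and $\sum s_k\cos\sigma(k-x_*)=1/\sin(\sigma/4)$. Therefore
$$D_\varepsilon(h)\ge\sum_{k=0}^{N-1}s_k\int_{k-\varepsilon}^{k+\varepsilon}h=\frac{2\sin\sigma\varepsilon}{\sigma\sin(\sigma/4)}+2\varepsilon\sin\sigma\varepsilon=\frac12\int_0^N|h|.$$
Lemma 1 gives $\Lambda(\sigma,\varepsilon)\ge1/2$, which completes the proof of (21a).

Since $\kappa$ is nonincreasing and $\kappa(\pi/N)<1/4$ for all odd $N$, we have $\kappa(M)<1/4$ for all $M$. The right-hand side of (21b) is $\frac14-\frac{M^2}{32}+O(M^4)$. If $N$ is the least even integer with $\pi/N\le M$, then $\pi/N=M+O(M^2)$, and so
$$\kappa(M)\le\kappa(\pi/N)=\tfrac14-\tfrac{M^2}{32}+O(M^3).\qquad\square$$

## 4. Examples

### 4.1. Meyer scaling functions

As in [14, pp. 22–23] and [9, Example 1], a Meyer scaling function has orthonormal integer shifts and an even $C^\infty$ Fourier transform with values in $[0,1]$, equal to $1$ on $[-\frac{2\pi}3,\frac{2\pi}3]$ and supported in $[-\frac{4\pi}3,\frac{4\pi}3]$. These functions belong to $\mathcal G_{\pi/3}$, and (20) with $M=\pi/3$ is one of them. Theorems 1 and 3 give the following.

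**Corollary 1.** *Every $\varepsilon<\frac3{2\pi}\arctan\frac12$ is a jitter bound for all Meyer spaces. For every $\varepsilon>\frac3{2\pi}\arctan\frac12$, some Meyer space contains a nonzero Schwartz function that has a zero within distance $\varepsilon$ of each integer.*

In particular, Kadec's $1/4$ theorem fails for some Meyer spaces.

**Remark 2.** The definition above does not require $\widehat\varphi$ to be monotone in the transition bands, and neither does our construction. Corollary 1 is sharp for the class as a whole. A particular generator, or a smaller class, may allow more jitter.

### 4.2. Compactly supported $g$

Let $\widehat\varphi=\chi_{[-\pi,\pi]}*g$, where $g\in L_1(\mathbb R)$, $\int g=1$ and $\operatorname{supp}g\subseteq[-M,M]$ with $M\le\pi$. Then (1) holds, and for $|\xi|<M$,
$$|\widehat\varphi(\xi+\pi)-\widehat\varphi(\xi-\pi)|=\left|\int_\xi^Mg-\int_{-M}^\xi g\right|\le\|g\|_1.$$
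If $M\le\pi/2$, then Theorem 2 and (22) show that $\varepsilon\in(0,1/2)$ is a jitter bound whenever
$$\sin(2M\varepsilon)<\frac2\pi\arctan\left(\frac1{\|g\|_1}\right)\sin M.$$
For $g\ge0$ and any $M\le\pi$, every $\varepsilon<\kappa(M)$ is a jitter bound. Unlike the estimates in [9, Section 4.2], these do not involve the variation of $g$. We do not claim that they are optimal for a fixed value of $\|g\|_1$.

### 4.3. Exponentials on fundamental domains

Call a measurable set $K$ a *fundamental domain* if its $2\pi\mathbb Z$-translates partition $\mathbb R$ up to a null set.

**Corollary 2.** *Let $0<M\le\pi$. If $K$ is a fundamental domain of diameter at most $2\pi+2M$ and $\sup|\varepsilon_k|<\kappa(M)$, then $(e^{i(k+\varepsilon_k)\xi})_k$ is a Riesz basis for $L_2(K)$. For every $\varepsilon>\kappa(M)$, there are such a domain, consisting of finitely many intervals, and numbers $|\varepsilon_k|\le\varepsilon$ for which this system is incomplete.*

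*Proof.* After a translation of $K$, apply Theorem 1.i to $\widehat\varphi=\chi_K$. For the second statement, let $\vartheta$ in (20) be an odd step function with finitely many jumps, with values $\pm1$ away from the jumps, and equal to $-1$ near $Z$. Then $\widehat\varphi=\chi_K$ a.e. for a domain of the required kind, and the last step of the proof of Theorem 1 is unchanged. □

Table 1 compares $\kappa(M)$ with the bound $1/(4L)$, where $L=1+M/\pi$. For $N=1$ and $N=2$ the two agree, in accordance with [1, 4]. As $M\to0$, the earlier bound falls short of $1/4$ by an amount of order $M$, whereas the true loss is asymptotic to $M^2/32$.

| $N$ | $M$ | $L$ | $1/(4L)$, from [1] | Optimal value $\kappa(M)$ |
|---|---|---|---|---|
| 1 | $\pi$ | $2$ | 0.1250 | 0.1250 |
| 2 | $\pi/2$ | $3/2$ | 0.1666 | 0.1666 |
| 3 (Meyer) | $\pi/3$ | $4/3$ | 0.1875 | **0.2213** |
| 4 | $\pi/4$ | $5/4$ | 0.2000 | **0.2300** |
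| 6 | $\pi/6$ | $7/6$ | 0.2142 | **0.2412** |
| 8 | $\pi/8$ | $9/8$ | 0.2222 | **0.2451** |

*Table 1: Joint jitter bounds for $M=\pi/N$, truncated to four decimals. Improved values are in bold.*
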